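# Straight-Through meets the Halting Problem: Recovery by the Support Exploration Algorithm is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohamed, Malgouyres, Emiya and Chaux introduced the *Support Exploration Algorithm* (SEA) to find out, on sparse least squares, when the *straight-through estimator* (STE) works. We prove that this question has no algorithmic answer: it is undecidable whether SEA, started at zero, ever selects the true support. This holds without noise, with the exact sparsity, for signals with entries in $\{0,1\}$, and for rational matrices with unit columns whose restricted isometry constants of all orders are at most any prescribed $\delta>0$. Consequently, every computable halting criterion that always stops must sometimes interrupt a run that would have succeeded. There is also a single problem whose set of successful initializations is undecidable. We prove a similar result for BinaryConnect on a linear classifier. Finally, the identity behind the main proof gives a recovery guarantee for SEA on a class of matrices with coherence arbitrarily close to $1$.

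## 1 Introduction

**Straight-through estimator.** The STE [2, 6] minimizes a loss through a piecewise-constant map, such as a quantizer. It evaluates the gradient at the output of the map and accumulates it in a latent vector at the input. The loss need not decrease along the iterations, and it is hard to say in advance whether a run will succeed.

**Sparse support recovery.** Mohamed et al. [1] proposed to study this difficulty on a classical problem. One observes $y=Ax^*+e$, where $x^*$ is $k$-sparse, and looks for the support $S^*$ of $x^*$. Their algorithm, SEA, fits $y$ on the $k$ largest entries of a latent vector and updates that vector by the STE. They prove recovery under a condition that requires the restricted isometry constant $\delta_{2k+1}$ to be of order $k^{-3/2}$ or smaller. In their experiments SEA works far beyond this range, which they attribute to its ability to keep exploring.

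Their work raises four questions. On which problems does the exploration succeed? When can it be stopped? Which initialization should be used? Can recovery be guaranteed for a coherent matrix?

**Contributions.** Our main result, Theorem 4.1, is that the unmodified SEA can simulate any computer program, and selects the true support if and only if the program halts. Hence the first three questions have no complete computable answer (Corollary 4.2). The problems we construct are easy ones: they are noiseless, the non-zero entries of $x^*$ are equal, and the columns of $A$ are as close to orthonormal as desired. The undecidability comes entirely from the memory that the STE adds.

Two shorter results complement it. Theorem 4.3 extends undecidability to the STE for binary weights. Theorem 4.4 answers the fourth question for non-negative signals and a class of matrices that includes exponential deconvolution.

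**Organization of the article.** Section 2 reviews related works. Section 3 recalls SEA and rewrites it as a priority queue. Section 4 states and discusses the results, and Section 5 concludes. The proofs of the theorems are in Appendices A, B and C.

## 2 Related Works

**On the STE.** Existing guarantees concern particular classes of problems, such as convex losses [15], planted two-layer networks [13, 17] and wide networks [7]. Persistent oscillations are also documented [7, 13]. We know of no earlier undecidability result for the STE.

**On support recovery algorithms.** Hard Thresholding Pursuit (HTP) is the algorithm closest to SEA. It takes its gradient step from the sparse iterate instead of the latent vector. Without noise, it recovers every $k$-sparse vector when $\delta_{3k}<1/\sqrt3$ [9]. Its next support depends only on the current one, so its behavior on rational data is always decidable. Non-computability results for sparse regularization [3] are of another kind: they concern inputs known only through approximations. Here the inputs are exact and $x^*$ is obtained by solving a linear system.

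**On the computational power of iterative methods.** Online gradient descent can encode polynomial-space computations in its stream of examples [4]. Piecewise-affine maps can simulate Turing machines [14]. The closest works to ours are by Gamarnik [10] and Gamarnik and Katz [11], who embed counter machines in constrained random walks and in priority queueing networks. We borrow this strategy. We also use the encoding of counters by prime exponents, due to Minsky [16] and used by Conway [5] for Collatz-type iterations.

**Position of the article.** When a counter machine is embedded in a general piecewise map, the motion can be chosen separately in each region. For SEA, all increments are least-squares gradients determined by one symmetric matrix, which we require to be close to the identity. Moreover, selected coordinates never move, and exactly $k$ coordinates are selected at all times. The new ingredients are an encoding compatible with these constraints and a matrix completion argument that realizes it.

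## 3 Method

### 3.1 Notations

We write $[\![a,b]\!]$ for the integers from $a$ to $b$, and $\|\cdot\|$ for the spectral norm. The set $\mathrm{largest}_k(\mathcal X)$ contains the indices of the $k$ largest entries of $\mathcal X$ in absolute value. As in [1], ties are resolved in favor of the highest indices.

### 3.2 The Support Exploration Algorithm

Given $A\in\mathbb R^{m\times n}$, $y$, $k$, a step size $\eta>0$ and $\mathcal X^0\in\mathbb R^n$, SEA iterates

$$
S^t=\mathrm{largest}_k(\mathcal X^t),\qquad x^t_{S^t}=A_{S^t}^\dagger y,\quad x^t_{O^t}=0,\qquad \mathcal X^{t+1}=\mathcal X^t-\eta A^T(Ax^t-y),
$$

where $O^t$ is the complement of $S^t$. When stopped, it returns the iterate with the smallest residual. The *recovery time* is

$$t_s=\min\{t: S^*\subseteq S^t\}\in\mathbb N\cup\{\infty\}.$$

The supports depend on $(\mathcal X^0,\eta)$ only through $\mathcal X^0/\eta$, so we take $\eta=1$ in all proofs.

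### 3.3 SEA as a Priority Queue

It is more convenient to follow the coordinates that are not selected.

**Lemma 3.1 (Complement form).** *Let $A$ have full column rank, $\Omega=(A^TA)^{-1}$ and $y=Ax^*$. The increment $g=A^T(y-Ax^t)$ is the unique vector supported in $O^t$ such that $(\Omega g)_j=x_j^*$ for all $j\in O^t$.*

*Proof.* The normal equations give $g_{S^t}=0$. Also $\Omega g=x^*-x^t$, and $x^t$ vanishes on $O^t$. Uniqueness holds because principal submatrices of $\Omega$ are positive definite. ∎

Thus each iteration moves the $n-k$ smallest coordinates, by amounts that depend only on which coordinates move together.

### 3.4 Counter Programs

A *two-counter program* acts on $(a,b)\in\mathbb N^2$ through finitely many labelled instructions of three kinds:

- increment a given counter and go to $\ell'$;
- if a given counter is positive, decrement it and go to $\ell'$, and otherwise go to $\ell''$;
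- halt.

We use Minsky's theorem [16]. It is undecidable whether a given program halts from $(0,0)$, and there is a program whose set of halting inputs $(a,b)$ is undecidable.

## 4 Theoretical Analysis

Fix a rational $\delta\in(0,1)$. A *$\delta$-instance* is a pair $(A,x^*)$ such that

$$
A\in\mathbb Q^{m\times n}\text{ has unit columns},\qquad \|A^TA-I\|\le\delta,\qquad x^*\in\{0,1\}^n .
$$

SEA is run on it with $y=Ax^*$ and $k=|S^*|$. All restricted isometry constants of $A$, up to order $n$, are at most $\delta$.

**Theorem 4.1 (SEA simulates every program).** *From any two-counter program $P$ one can compute a $\delta$-instance with the following properties.*

1. *For $\mathcal X^0=0$ and any $\eta>0$, we have $t_s<\infty$ if and only if $P$ halts from $(0,0)$.*
2. *From any $(a,b)\in\mathbb N^2$ one can compute $\mathcal X^0\in\mathbb Q^n$ such that, for $\eta=1$, we have $t_s<\infty$ if and only if $P$ halts from $(a,b)$.*

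The proof is in Appendix A. Its idea is as follows. Iterations are grouped into rounds, during which almost every latent coordinate rises by about $1$. The finite control of the program is stored in the *order* in which the coordinates rise. The control can slightly change the common rise, so that the common level after $r+1$ rounds is $r+1+\varepsilon u$. The pair $(r,u)$ is an unbounded memory. Four *probe* coordinates trail the others by amounts proportional to $u$ or to $r-u$. When a probe catches up and is selected, it displaces other coordinates from the support. This implements a test for zero.

We first prescribe the whole trajectory and then look for the matrix. The order is designed so that each kind of step moves together enough pairs of coordinates that are new to it. The corresponding entries of $\Omega$ are then free, and Lemma 3.1 lets us solve for them.

**Corollary 4.2 (Success, stopping and initialization).** *Consider SEA on $\delta$-instances.*

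1. *No algorithm decides whether SEA started at $0$ recovers $S^*$.*
2. *Take any computable halting criterion, possibly reading the whole instance, that stops every run started at $0$. On some instance with $t_s<\infty$, it stops before $S^*$ is selected. In particular, no computable function of the instance bounds all finite recovery times.*
3. *There is one $\delta$-instance for which $\{\mathcal X^0\in\mathbb Q^n:t_s<\infty\}$, with $\eta=1$, is undecidable.*

*Proof.* Items 1 and 3 follow from Theorem 4.1 and Minsky's theorem. If item 2 failed, running SEA until the criterion stops it would decide whether $t_s<\infty$. ∎

The recovery theorem of [1] consists of a checkable condition and an explicit iteration bound. By Corollary 4.2, no theorem of this form covers all successful instances, however small the constant $\delta$ is. In contrast, HTP solves every $\delta$-instance when $\delta<1/\sqrt3$. There is no conflict with [1], because $\delta$ is much larger than $k^{-3/2}$ in our instances.

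Our matrices are tall, but this is not essential. One may add rows and any number of columns orthogonal to those of $A$, giving the new columns the lowest indices. Their latent entries stay at $0$ and they are never selected. Undecidability therefore also holds for underdetermined problems and for coherent ones.

The phenomenon is not specific to sparsification. Given examples $\xi_l$, with their labels absorbed, let $\mathcal L(w)=\sum_l\max(0,1-\langle\xi_l,w\rangle)$. Full-batch BinaryConnect [6], without clipping of the latent weights, iterates

$$\mathcal X^{t+1}=\mathcal X^t-\nabla\mathcal L(\operatorname{sign}\mathcal X^t).$$

**Theorem 4.3 (Binary weights).** *Given integer examples with $\mathcal L(1,\dots,1)=0$ and an integer $\mathcal X^0$, it is undecidable whether $\mathcal L(\operatorname{sign}\mathcal X^t)=0$ for some $t$. This holds even among runs in which no latent entry vanishes and $\mathcal L$ is differentiable at every visited point.*

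The proof, in Appendix B, is much shorter, because a separate example can be devoted to each transition.

Theorem 4.1 shows that near-orthogonality does not make SEA predictable. A sign condition on $\Omega$ does, even at high coherence.

**Theorem 4.4 (Recovery, coherent case).** *Let $A$ have full column rank and unit columns. Assume that $\Omega=(A^TA)^{-1}$ has non-positive off-diagonal entries and that $\sum_{l\ne j}|\Omega_{jl}|\le\rho\,\Omega_{jj}$ for all $j$, with $\rho<1$. Let $y=Ax^*+e$ with $x^*\ge0$ and $|S^*|=k$, and set*

$$\zeta=(1-\rho)\min_{i\in S^*}x_i^*/\Omega_{ii}.$$

*If $2k\|e\|_2<\zeta$, then for every $\mathcal X^0$ and every $\eta>0$,*

$$
t_s\le 1+k\,\frac{\|y\|_2+3\|\mathcal X^0\|_\infty/\eta}{\zeta-2k\|e\|_2}.
$$

The proof is in Appendix C. For example, the normalized shifts of a one-sided exponential filter have Gram matrix $(\mu^{|i-j|})$, with coherence $\mu\in(0,1)$. Then $(1-\mu^2)\Omega$ is tridiagonal, with diagonal $(1,1+\mu^2,\dots,1+\mu^2,1)$ and off-diagonal entries $-\mu$. The theorem applies with $\rho=2\mu/(1+\mu^2)$ and gives $\zeta\ge\frac12(1-\mu)^3\min_{i\in S^*}x_i^*$. Without noise, SEA thus recovers every non-negative spike train, whatever its separation, its dynamic range and the initialization. Related guarantees for Orthogonal Matching Pursuit with such kernels are in [8].

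## 5 Conclusions and Perspectives

The memory that lets SEA leave local minima also lets it perform arbitrary computations, even on nearly orthogonal least-squares problems. A theory of the STE must therefore settle for sufficient conditions, restricted classes or typical instances.

Theorem 4.1 is a worst-case statement. It uses exact arithmetic and very large dimensions, and it says nothing about random matrices. It would be interesting to know whether the success of SEA can be decided for almost every matrix. Theorem 4.4 does not cover the signed spikes and Gaussian filter of the experiments in [1], for which we have no guarantee.

## A Proof of Theorem 4.1

We convert the program into an automaton moving in a wedge (A.1). We then prescribe a trajectory (A.2), show that SEA follows it if $\Omega$ satisfies finitely many linear equations (A.3), and solve these equations (A.4). Finally, we normalize the columns (A.5). Throughout, $J\ge2+4/\delta$ is a fixed integer.

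### A.1 Wedge Automata

A *wedge automaton* has finitely many states, some of which are *halting*. Each other state $q$ has a speed $v(q)\in\frac13\mathbb Z$ and a successor $\mathrm{next}(q)$. Some non-halting states are *test states* and have a second successor $\mathrm{hit}(q)$.

A configuration is a triple $(q,r,u)$ with $r\in\mathbb N$ and $u\in\frac13\mathbb Z$. If $q$ is a test state and $u\in\{0,r\}$, the automaton makes a *hit move* to $(\mathrm{hit}(q),r+1,u)$. Otherwise, unless $q$ is halting, it makes a *regular move* to $(\mathrm{next}(q),r+1,u+v(q))$.

We require each test state $q$ to own a chain of $J-1$ *waiting states*

$$q^1=\mathrm{hit}(q),\quad q^2=\mathrm{next}(q^1),\quad\dots,\quad q^{J-1}=\mathrm{next}(q^{J-2}).$$

They have speed $0$ and are neither test nor halting states. Different chains are disjoint, and no other move enters a waiting state.

A run is *admissible* if $0\le u\le r$ throughout, if $r\ge1$ in test and halting states, and if $u=0$ in halting states.

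**Lemma A.1.** *From $P$ one can compute a wedge automaton, a non-waiting state $q_1$, and configurations $C(a,b)$ with the following property. The runs from $(q_1,0,0)$ and from $C(a,b)$ are admissible, and they halt if and only if $P$ halts from $(0,0)$ and from $(a,b)$, respectively.*

*Proof.* Represent $(a,b)$ by any integer $N=2^f3^a5^b\ge2(J+1)$, with $f\in\mathbb N$. An instruction replaces $N$ by the integer $N'=2N(1+1/v)$ according to this table.

| Effect | $a+1$ | $b+1$ | $a-1$ | $b-1$ | counter found zero |
|---|---|---|---|---|---|
| $v$ | $2$ | $2/3$ | $3$ | $5/3$ | $1$ |
| $N'/N$ | $3$ | $5$ | $8/3$ | $16/5$ | $4$ |

The current label and $N\bmod15$ determine $v$ and the next label. Note that $N'>N$.

All states record $r\bmod15$. A *checkpoint* is a configuration with $(r,u)=(N+J,0)$ whose state records the current label. That state is halting if the instruction is "halt". Otherwise it determines $v$ and the next label, which the states keep during four phases.

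1. A non-test move of speed $2(J+1)$ reaches the line $u=2(r-N)$.
2. Test states of speed $2$ follow this line. The first hit occurs at $(2N,2N)$. The hit move and the waiting states lead to $(2N+J,2N)$.
3. A non-test move of speed $-v(J+1)$ reaches the line $u=2N-v(r-2N)$, at a point where $u>0$.
4. Test states of speed $-v$ follow this line. Since $N'$ is an integer, the first hit occurs at $(N',0)$. The hit move and the waiting states lead to the next checkpoint, at $(N'+J,0)$.

This uses finitely many states and gives admissible runs. Let $N_0\ge2(J+1)$ be a power of $2$. Define $C(a,b)$ as the checkpoint with the first label and $N=N_03^a5^b$. A chain of $N_0+J$ additional states of speed $0$ leads from $(q_1,0,0)$ to $C(0,0)$. ∎

### A.2 The Prescribed Trajectory

Add one state $q_0$, neither halting, test nor waiting, which is used only to start from $\mathcal X^0=0$. Identify the states with $1,\dots,R$, and note that $R>J$. Let $v_{\max}$ be the largest absolute speed, and set

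$$
p=10^{6R+7},\qquad L=p^2-p-8,\qquad \theta=\frac1{p-1},\qquad \gamma=\frac{1+\theta}{1+\varepsilon}.
$$

The rational number $\varepsilon>0$ will be chosen last. We always assume

$$
\varepsilon p\le1,\qquad \varepsilon(v_{\max}+2)<1/J. \tag{1}
$$

In particular $1\le\gamma\le2$. Constants in $O(\varepsilon)$ may depend on the automaton.

**Coordinates.** There are three kinds of coordinates:

- for each $i\in[\![1,p]\!]$, a set $T_i$ of size $L$ and a set $F_i$ of size $p$;
- the *keys* $(c,\pi)$, with *type* $c\in[\![1,6]\!]$ and *position* $\pi\in\mathbb Z/p\mathbb Z$;
- the set $\Pi$ of probes, made of two *low* probes $\alpha_1,\alpha_2$ and two *high* probes $\beta_1,\beta_2$.

Let $\Gamma$ be the set of coordinates other than probes. Let $x^*$ be $0$ on the sets $F_i$ and on the high probes, and $1$ elsewhere. The number of unselected coordinates is then $d=n-k=p^2+2$.

**Blocks.** Put $\lambda(q,c)=\mathrm{hit}(\hat q)$ if $c\in\{5,6\}$ and $q$ is a waiting state of $\hat q$. Otherwise put $\lambda(q,c)=q$. Define the *shifts* and the *blocks*

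$$
\sigma(q,c)=10^{6\lambda(q,c)+c},\qquad B_q(i)=T_i\cup F_i\cup\{(c,\,i+\sigma(q,c)):c\in[\![1,6]\!]\}.
$$

For each $q$, the $p$ blocks partition $\Gamma$, and each has $d-4$ elements.

Let $M_q(i)$ be the two keys of types $3,4$ in $B_q(i)$. For a test state $q$, let $Z_q$ be the two keys of types $5,6$ in $B_{\mathrm{hit}(q)}(p)$. The pairs $Z_q$ are pairwise disjoint. The pair $Z_q$ is disjoint from $B_q(p)$, and it lies in the last block of every waiting state of $q$.

**Encoding.** Let $h_1=-\frac12$ and $h_i=(i-1)\theta$ for $2\le i\le p$, so that $h_p=1$. For $j\in B_q(i)$ put $h(q,j)=h_i$, with three exceptions:

- $h(q,j)=\frac12(h_{i-1}+h_i)$ if $q$ is a test state, $i\ge2$ and $j\in M_q(i)$;
- $h(q,j)=-1$ if $q$ is halting and $j\in F_i$;
- $h(q_0,j)=0$ for all $j$.

Put $\kappa(q,j)=1-l/J$ if $q$ is the $l$-th waiting state of $\hat q$ and $j\in Z_{\hat q}$, and $\kappa(q,j)=0$ otherwise. With $\tau=r+1+\varepsilon u$, a configuration is encoded by

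$$
\mathcal X(q,r,u)_j=\begin{cases}
\tau+\varepsilon h(q,j)+\kappa(q,j)& j\in\Gamma,\\
\tau-\varepsilon pu& j\text{ a low probe},\\
\tau-\varepsilon\gamma(r-u)& j\text{ a high probe}.
\end{cases}\tag{2}
$$

**Rounds.** A *step* is a pair $(W,g)$, where $W\subset\Gamma$ is its *window* and the increment $g$ is supported in $W\cup\Pi$. A *round* is a sequence of $p$ steps. For a transition from $q$ to $q'$ at speed $v$, set

$$
\Delta_j=1+\varepsilon\big(v+h(q',j)-h(q,j)\big)+\kappa(q',j)-\kappa(q,j),\qquad j\in\Gamma.
$$

*The regular round* of a non-halting state $q\ne q_0$ has $q'=\mathrm{next}(q)$ and $v=v(q)$. Step $i$ has window $B_q(i)$, on which $g_j=\Delta_j$. The increments of the probes are

$$
(g_{\alpha_l},g_{\beta_l})=\begin{cases}(-\varepsilon v,\ \theta\varepsilon v)& i<p,\\ (1,\ \gamma(1+\varepsilon v)-\theta)& i=p.\end{cases}\tag{3}
$$

*The hit round* of a test state $q$ has $q'=\mathrm{hit}(q)$ and $v=0$. Its windows are

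$$
\begin{aligned}
B_q'(1)&=B_q(1)\cup M_q(2),\\
B_q'(i)&=(B_q(i)\setminus M_q(i))\cup M_q(i+1)\qquad(1<i<p),\\
B_q'(p)&=(B_q(p)\setminus M_q(p))\cup Z_q.
\end{aligned}
$$

The probes follow (3). On each window $g_j=\Delta_j$, except for the keys $z\in Z_q$, which belong to two windows. They receive $1-\varepsilon(1+h(q,z))$ in the first and $1-1/J+2\varepsilon$ in step $p$. These two amounts add up to $\Delta_z$.

*The initial round* has $q=q_0$, $q'=q_1$ and $v=0$. Fix a set $D\subset F_p$ of four elements. Step $i$ has window $B_{q_0}(i)\cup D$, and $g_j=\Delta_j$ on $B_{q_0}(i)$. For $i<p$, the increment vanishes on $D\cup\Pi$, and we call $D$ *padding*. For $i=p$, it equals $1$ on $\Pi$.

We number the coordinates in the order $D,\ B_{q_0}(1),\dots,B_{q_0}(p-1),\ B_{q_0}(p)\setminus D,\ \Pi$.

There are finitely many steps, since they do not depend on $(r,u)$. For each step we will require

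$$
(\Omega g)_j=x_j^*\qquad\text{for all }j\in W\cup\Pi, \tag{4}
$$

with $\Pi$ omitted in the first $p-1$ steps of the initial round.

### A.3 If the Equations Hold, SEA Follows the Trajectory

**Lemma A.2.** *Assume that $\Omega=(A^TA)^{-1}$ satisfies (4) for every step. Let $(q,r,u)$ be a configuration of an admissible run.*

1. *From $0$, SEA reaches $\mathcal X(q_1,0,0)$ in $p$ iterations, none of which selects $S^*$.*
2. *If $q$ is not halting, SEA goes from $\mathcal X(q,r,u)$ to the encoding of the next configuration in $p$ iterations, none of which selects $S^*$.*
3. *If $q$ is halting, then $\mathrm{largest}_k(\mathcal X(q,r,u))=S^*$.*

*Proof.* The increments of each round add up to the required difference. On $\Gamma$, this is the definition of $\Delta_j$. For the probes, it is immediate in the initial round. In the other rounds, (3) and $\gamma-\theta=1-\varepsilon\gamma$ give the totals $1+\varepsilon v-\varepsilon pv$ and $1+\varepsilon v-\varepsilon\gamma(1-v)$, in agreement with (2).

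We show by induction on the steps that the unselected set $O$ contains the support of $g$, and that (4) is required on all of $O$. By Lemma 3.1, SEA then applies the increment $g$. At step $i$ we will have $T_i\subset O$, so $S^*$ is not selected.

*Initial round.* Coordinates that have moved are positive, and the others are zero. By the tie rule, $O$ consists of the $d$ zero entries of lowest index. This is $D\cup B_{q_0}(i)$ for $i<p$, and $B_{q_0}(p)\cup\Pi$ for $i=p$. This proves item 1.

*Bounds common to the other rounds.* Call $(\mathcal X_j-\tau)/\varepsilon$ the *offset* of $j$, with $\tau$ taken at the start of the round. Just before step $i$, the low and high probes have offsets

$$
-(p-i+1)u-(i-1)(u+v)\le0,\qquad -\gamma(r-u)+(i-1)\theta v\le(i-1)\theta. \tag{5}
$$

The inequalities follow from $0\le u\le r$, $0\le u+v\le r+1$ and $(i-1)\theta\le1\le\gamma$. Both offsets are at least $-p(r+1)$. By (1), all latent entries are therefore non-negative, and $O$ consists of the $d$ smallest ones.

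A coordinate of $\Gamma$ that has moved in the current round is at least $\tau+1-\varepsilon(v_{\max}+1)$. The other coordinates of $\Gamma$ and the probes are at most $\tau+1-1/J+\varepsilon$, which is strictly smaller by (1). Finally, at the start of the round, each block lies strictly below the following ones.

*Regular round.* We claim that $O=B_q(i)\cup\Pi$ at step $i$. It remains to check that the probes lie strictly below the blocks of index greater than $i$. For $2\le i<p$, these blocks have offsets at least $(i-\frac12)\theta$, and (5) applies. For $i=1$ there are two cases.

- If $q$ is not a test state, these blocks have offsets at least $\theta>0$, and (5) applies again.
- If $q$ is a test state, their offsets exceed $-\frac14$. Since the move is regular, $\frac13\le u\le r-\frac13$. The probes therefore have offsets at most $-\frac13$.

*Hit round.* Here $u\in\{0,r\}$ and $r\ge1$. One pair of probes has offset $0$, and the other has offset at most $-1$. The coordinates with negative offset are the latter pair, $B_q(1)$ and $M_q(2)$. There are exactly $d$ of them, so they form $O$ at step $1$. The prescribed increment vanishes on $\Pi$, so it is supported in $O$.

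The probes do not move before step $p$. For $1<i<p$, the $d$ smallest entries are the four probes, the $d-6$ elements of $B_q(i)\setminus M_q(i)$, and the two elements of $M_q(i+1)$. Hence $O=B_q'(i)\cup\Pi$.

At step $p$, the probes and $B_q(p)\setminus M_q(p)$ are the $d-2$ smallest entries. The keys of $Z_q$ are at $\tau+1-\varepsilon$, and all other entries are at least $\tau+1-\varepsilon/2$. Hence $O=B_q'(p)\cup\Pi$. This proves item 2.

*Halting configuration.* Here $u=0$ and $r\ge1$. The coordinates outside $S^*$ have offsets $-1$ or $-\gamma r\le-1$. Those in $S^*$ have offsets at least $-\frac12$. This proves item 3. ∎

### A.4 Construction of the Matrix

We first show that each step has enough new pairs of coordinates.

**Lemma A.3 (Pivots).** *The steps can be ordered, and two keys called pivots can be chosen in each window $W$, so that no earlier window contains a pivot of $W$ together with another element of $W$.*

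*Moreover, the only windows containing both keys of $Z_q$ are $B_q'(p)$ and the last blocks of the waiting states of $q$.*

*Proof.* Give the elements of $T_i\cup F_i$ the position $i$. In a window of step $i$ of a state $q$, we say that an element other than padding *carries* the shift

- $0$, if it belongs to $T_i\cup F_i$;
- $\sigma(\mathrm{hit}(q),c)$, if it is the key of type $c$ of $Z_q$ and the window is $B_q'(p)$;
- $\sigma(q,c)$, if it is any other key of type $c$.

An element carrying $s$ has position $i+s$, or $i+s+1$ if it belongs to $M_q(i+1)$. We use the following fact.

> (★) If two elements carry different shifts $s,s'$ in one window, they carry $s,s'$ in every window that contains both, padding excluded.

Indeed, suppose they carry $\tilde s,\tilde s'$ in another window. Comparing their positions gives $s-s'\equiv\tilde s-\tilde s'+\iota\pmod p$ with $|\iota|\le2$. All shifts are multiples of $10$ in $[0,p/10]$, so $s+\tilde s'=\tilde s+s'$. Each term is $0$ or a power of $10$. Comparing decimal digits and using $s\neq s'$ gives $s=\tilde s$ and $s'=\tilde s'$.

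We list the test states first, each with its windows in the order

$$B_q(1),\ B_q'(1),\ B_q(2),\ B_q'(2),\ \dots,\ B_q(p),\ B_q'(p).$$

The remaining regular rounds come next, and the initial round comes last. Padding therefore matters only in case 4 below. A shift of type $1$, $2$, $3$ or $4$ determines the state.

*Case 1: $W=B_q(i)$, $q\ne q_0$.* Take the keys of types $1,2$. By (★), an earlier window containing a pivot and another element of $W$ belongs to $q$. The only other window of $q$ that can contain a pivot is $B_q'(i)$, which comes later.

*Case 2: $W=B_q'(i)$, $i<p$.* Take $M_q(i+1)$. The only other window of $q$ containing these keys is $B_q(i+1)$, which comes later. Windows of other states are excluded by (★), unless $i=1$ and the second element is the key of $M_q(1)$ with the same type $c$ as the pivot. But a window with two keys of the same type $c\in\{3,4\}$ is some $B'_{\tilde q}(1)$. Their positions are $\sigma(\tilde q,c)+1$ and $\sigma(\tilde q,c)+2$, which forces $\tilde q=q$.

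*Case 3: $W=B_q'(p)$.* Take $Z_q$. No other element of $W$ carries their shifts. Elsewhere, these shifts occur only for the waiting states of $q$, which come later. So (★) applies. Applied to the two keys of $Z_q$, it also proves the last assertion of the lemma.

*Case 4: $W=B_{q_0}(i)\cup D$.* The shifts of $q_0$ occur for no other state, and each key lies in only one window of the initial round. By (★), no other window contains a key of $W$ together with another element of $B_{q_0}(i)$. For $i=p$, any two keys will do.

For $i<p$ we must also avoid $D$. Outside the initial round, $D$ meets only windows of step $p$. If the key of type $c$ of $W$ lies in such a window, where it carries $s$, then $i\equiv s-\sigma(q_0,c)\pmod p$. Here $s\ne\sigma(q_0,c)$ because $i\not\equiv0$. By the digit argument above, this congruence determines $\sigma(q_0,c)$, so it holds for at most one type. We take the keys of two other types. ∎

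**Lemma A.4 (Approximate solution).** *There is a rational symmetric matrix $\Omega_0$ with $\|\Omega_0-I\|\le2/(J-1)$ that satisfies (4) exactly for $j\in\Pi$, and up to $O(\varepsilon)$ for $j\in W$.*

*Proof.* For $g\in\mathbb R^n$, let $\bar g_i$ be the mean of $g$ over $T_i$. For $l=1,2$, define the linear forms

$$
\varphi_l=g_{\alpha_l}+\sum_{i<p}\bar g_i,\qquad \psi_l=g_{\beta_l}+\theta g_{\alpha_l}-\gamma\bar g_p.
$$

Let $\omega_i=1-2/L$ for $i<p$ and $\omega_p=1$. Define $\Omega_0$ by

$$
\begin{aligned}
g^T\Omega_0g={}&\sum_{j\text{ key}}g_j^2+\sum_{i=1}^p\Big(\omega_i\sum_{j\in T_i}g_j^2+\sum_{j\in F_i}(g_j-\bar g_i)^2\Big)\\
&+\sum_{l=1}^2(\varphi_l^2+\psi_l^2)+\frac2{J-1}\sum_{q\text{ test}}\ \prod_{z\in Z_q}g_z.
\end{aligned}
$$

The $n$ linear forms that are squared are the entries of $(I+U)g$, for a matrix $U$ with

$$
\|U\|\le\sqrt{p/L}+\sqrt{2p/L}+\theta+\gamma\sqrt{2/L}\le3/\sqrt p.
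$$

Since the pairs $Z_q$ are disjoint and $R>J$, we get $\|\Omega_0-I\|\le7/\sqrt p+1/(J-1)\le2/(J-1)$.

Now let $(W,g)$ be step $i$ of a round. In the first $p-1$ steps of the initial round, $\varphi_l=1+\varepsilon h_i$ and $\psi_l=0$. In all other steps, $\varphi_l=1$ and $\psi_l=0$ exactly. For regular and hit rounds this follows from (3), since $\bar g_i=1+\varepsilon v$ and the other means vanish. For the last initial step it follows from $\gamma\bar g_p=\gamma(1+\varepsilon)=1+\theta$.

We check each kind of coordinate.

- For the probes, $(\Omega_0g)_{\alpha_l}=\varphi_l+\theta\psi_l=1$ and $(\Omega_0g)_{\beta_l}=\psi_l=0$ whenever (4) is required.
- For $j\in W\cap F_{i'}$, we have $(\Omega_0g)_j=g_j-\bar g_{i'}=O(\varepsilon)$. For padding, both terms are $0$.
- For $j\in T_i$, we have $(\Omega_0g)_j=\omega_i+\frac2L\mathbf 1_{i<p}+O(\varepsilon)=1+O(\varepsilon)$.
- If $Z_q\subset W$, then $W$ is one of the windows listed in Lemma A.3. Both keys of $Z_q$ then have increment $1-1/J+O(\varepsilon)$, so for each of them $(\Omega_0g)_j=(1-\frac1J)(1+\frac1{J-1})+O(\varepsilon)=1+O(\varepsilon)$.
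- For every other key of $W$, we have $(\Omega_0g)_j=g_j=1+O(\varepsilon)$. ∎

**Lemma A.5 (Completion).** *One can compute a rational $\varepsilon$ satisfying (1) and a rational symmetric $\Omega$ such that $\|\Omega-I\|<\delta/2$ and (4) holds exactly for every step.*

*Proof.* Start from $\Omega_0$ and treat the steps in the order of Lemma A.3. Suppose the current matrix is $\Omega=\Omega_0+O(\varepsilon)$, and consider the next step $(W,g)$. Its errors $\nu_j=x_j^*-(\Omega g)_j$, for $j\in W$, are $O(\varepsilon)$.

Let $o,o'$ be the pivots, and let $o''$ be an element of the set $T_i$ contained in $W$. For small $\varepsilon$, the increments $g_o,g_{o'},g_{o''}$ are at least $\frac12$. For each $j\in W\setminus\{o,o',o''\}$, add $\nu_j/g_o$ to $\Omega_{jo}$ and to $\Omega_{oj}$. This cancels the error at $j$, and leaves errors of size $O(\varepsilon)$ at $o,o',o''$ only.

We cancel these three errors by symmetric changes of the entries $(o,o')$, $(o,o'')$ and $(o',o'')$. The linear system to solve has matrix

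$$
\begin{pmatrix}g_{o'}&g_{o''}&0\\ g_o&0&g_{o''}\\ 0&g_o&g_{o'}\end{pmatrix},
$$

whose determinant is $-2g_og_{o'}g_{o''}$. The changes are therefore rational and $O(\varepsilon)$.

Each modified entry joins a pivot of $W$ to another element of $W$. By Lemma A.3, it appears in no equation of an earlier step. The rows of the probes are never modified. After finitely many steps, (4) holds everywhere and $\Omega=\Omega_0+O(\varepsilon)$.

Since $2/(J-1)<\delta/2$, the norm bound holds for all small $\varepsilon$. All conditions on $\varepsilon$ can be checked in rational arithmetic, the norm bound by Sylvester's criterion. It suffices to try $\varepsilon=2^{-1},2^{-2},\dots$ in turn. ∎

### A.5 End of the Proof

The rational matrix $G=\Omega^{-1}$ satisfies $\|G-I\|\le\delta$. To obtain unit columns, we replace each coordinate by two consecutive copies. Let $\Lambda$ be diagonal with $\Lambda_{jj}=2-G_{jj}$, let $E=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}$, and set

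$$
\tilde G=G\otimes E+\Lambda\otimes(I_2-E).
$$

For a vector $z$, write $\tilde z=z\otimes(1,1)^T$.

The diagonal entries of $\tilde G$ equal $1$. Its eigenvalues are those of $G$ and of $\Lambda$, so $\|\tilde G-I\|\le\delta$. We have $\tilde G^{-1}\tilde g=\widetilde{\Omega g}$ for every $g$. Moreover, $\mathrm{largest}_{2k}(\tilde{\mathcal X})$ consists of the copies of the elements of $\mathrm{largest}_k(\mathcal X)$, also in case of ties. By Lemma 3.1, the run of SEA with Gram matrix $\tilde G$, signal $\tilde x^*$ and sparsity $2k$ is the duplicate of the run with $G$, $x^*$ and $k$.

Gaussian elimination writes $\tilde G=\sum_l c_l z_lz_l^T$, with rational vectors $z_l$ and rational $c_l>0$. By Lagrange's four-square theorem [12], $c_l=\sum_{i=1}^4c_{li}^2$ with rational $c_{li}$, which can be found by search. The matrix $A$ with rows $c_{li}z_l^T$ is rational and satisfies $A^TA=\tilde G$. Hence $(A,\tilde x^*)$ is a $\delta$-instance, computable from $P$.

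By Lemma A.2, SEA started at $0$ selects the true support if and only if the run from $(q_1,0,0)$ halts. Started at the duplicate of $\mathcal X(C(a,b))$, it does so if and only if the run from $C(a,b)$ halts. Lemma A.1 concludes the proof. ∎

## B Proof of Theorem 4.3

We first modify the program so that it stores each counter plus one. A conditional decrement subtracts $1$ and then tests the stored value. If that value is zero, the program adds $2$, subtracts $1$, and takes the zero branch. We insert idle states so that no state is its own successor and the initial state is not halting.

In the modified program, a zero counter increases by $2$ at the next step, and a positive one changes by $0$ or $\pm1$. Both counters are positive when it halts. Unreachable transitions are defined arbitrarily, subject to the same rules.

We use $n$ coordinates: one for each non-halting state and one for each counter. A counter with stored value $a$ is encoded by $2a-1$. The current state is encoded by $-5$ and all other states by $5$. Halting is encoded by $5$ on all state coordinates.

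Let $V\subset\{\pm1\}^n$ be the set of patterns with exactly one negative state coordinate. A pattern $s\in V$ determines the transition, and thus the required increment $g(s)$. This increment is $10$ on the current state, $-10$ on the next state unless it is halting, and $0$ on the other states. It is $4$ on a zero counter, and $0$ or $\pm2$ on a positive one.

Put $f(s)=g(s)-3\cdot\mathbf 1$. Then $s_jf_j(s)\le-1$ for all $j$, and $\|f(s)\|_1\ge7+3(n-3)+2=3n$. Add a last coordinate, with initial latent value $1$, and take the examples

$$
\xi_0=(3\cdot\mathbf 1,\ 2-3n),\qquad \xi_s=(f(s),\ \|f(s)\|_1)\quad(s\in V).
$$

For $w\in\{\pm1\}^n$,

$$
\langle\xi_0,(w,1)\rangle=2-6\,|\{j:w_j=-1\}|,\qquad \langle\xi_s,(w,1)\rangle=2\sum_{j:\,w_j\ne s_j}|f_j(s)|.
$$

These numbers are even, so $\mathcal L$ is differentiable at $(w,1)$. They also show that $\mathcal L(\mathbf 1,1)=0$.

At $(s,1)$ with $s\in V$, exactly $\xi_0$ and $\xi_s$ have positive loss. The update is therefore

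$$\xi_0+\xi_s=(g(s),\ 2-3n+\|f(s)\|_1),$$

whose last entry is positive. By induction, the last weight stays equal to $1$, no latent entry vanishes, and BinaryConnect simulates the program. The loss reaches zero if and only if the program halts. Minsky's theorem concludes the proof. ∎

## C Proof of Theorem 4.4

For the support $S^t$ actually selected, split the increment as $g^t+\nu^t$, where $g^t$ is the contribution of $Ax^*$ and $\nu^t$ is that of $e$. Residuals are orthogonal projections and the columns have unit norm. Hence $\|\nu^t\|_\infty\le\|e\|_2$ and $\|g^t+\nu^t\|_\infty\le\|y\|_2$. Setting $Y^t=\sum_{t'<t}g^{t'}$, we get

$$
\|\mathcal X^t-Y^t\|_\infty\le b_t:=\|\mathcal X^0\|_\infty+t\|e\|_2.
$$

*A maximum principle.* Lemma 3.1 describes $g^t$. By the hypotheses and the Neumann series, principal submatrices of $\Omega$ have non-negative inverses. Hence $g^t\ge0$. Let $j\notin S^*$. If $j\in O^t$, then $(\Omega g^t)_j=0$. If $j\in S^t$, then $g^t_j=0$, so $(\Omega g^t)_j\le0$. Summing over the iterations gives $(\Omega Y^t)_j\le0$, and therefore

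$$
0\le Y_j^t\le\rho\|Y^t\|_\infty\qquad(j\notin S^*). \tag{6}
$$

*Growth before recovery.* Each iteration $t'<t_s$ misses some $i\in S^*$, for which $\Omega_{ii}g_i^{t'}\ge(\Omega g^{t'})_i=x_i^*$. Since $|S^*|=k$, we obtain for $t\le t_s$

$$
(1-\rho)\|Y^t\|_\infty\ge t\zeta/k. \tag{7}
$$

*Selected entries stay close to the maximum.* Let $\vartheta^t$ be the $k$-th largest absolute entry of $\mathcal X^t$. Selected entries do not move, so $\vartheta^t$ is non-decreasing. An entry that moves at time $t'$ starts with absolute value at most $\vartheta^{t'}$. Hence

$$
\|\mathcal X^t\|_\infty\le\|\mathcal X^0\|_\infty+\vartheta^t+\|y\|_2. \tag{8}
$$

Now let $t<t_s$. Then $S^t$ contains some $j\notin S^*$, and (6) gives $\vartheta^t\le\rho\|Y^t\|_\infty+b_t$. Combining this with (8) and $\|Y^t\|_\infty\le\|\mathcal X^t\|_\infty+b_t$ yields

$$
(1-\rho)\|Y^t\|_\infty\le\|y\|_2+3\|\mathcal X^0\|_\infty+2t\|e\|_2.
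$$

By (7), every $t<t_s$ satisfies $t(\zeta-2k\|e\|_2)\le k(\|y\|_2+3\|\mathcal X^0\|_\infty)$. Replacing $\mathcal X^0$ by $\mathcal X^0/\eta$ gives the stated bound. ∎
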